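# Semi-Supervised Language Modeling with Light-Tailed Probabilistic Grammars: Polynomial Time from a Treebank of Fixed Size

Claude

*Autonomous unpublished manuscript*

*Estimating a probabilistic context-free grammar from derivations is easy, but the annotation required grows with the desired accuracy. Estimating it from raw sentences is computationally hard. We show that a fixed amount of annotation removes this hardness. Suppose the data come from a known grammar with $N$ rules and unknown rule probabilities, and that derivation size has an exponential tail. Let $\kappa$ be a tail parameter measuring how unevenly derivations use the nonterminals. For every constant $c>0$, one treebank of $\tilde O(\kappa N^{1+c})$ derivations suffices to learn the sentence distribution from raw text to any excess log-loss $\epsilon$, in time polynomial in $1/\epsilon$, the grammar size, and the tail parameters. No condition on ambiguity, rank, or identifiability is needed. The learner minimizes empirical risk over a convex family of reweighted grammars. We also prove three conditional lower bounds. If noisy parity is hard, $\kappa N^{1-c}$ derivations do not suffice. If tensor PCA is hard, our exchange rate between annotated and raw data has the right order for large polynomial treebanks. Unless NP = RP, no polynomial treebank suffices for a learner that must return probabilities for the rules of the given grammar.*

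## 1. Introduction

Raw sentences are plentiful and annotated derivations are expensive. A probabilistic grammar can be estimated from either, but each source has a defect. With derivations, estimation amounts to counting, yet reaching excess log-loss $\epsilon$ with $N$ rules takes on the order of $N/\epsilon$ annotations even for a unigram grammar. With sentences alone, the obstacle is computation.

Cohen and Smith (2012) studied both settings through empirical risk minimization. They bounded the sample complexity under exponential decay assumptions and proved that the unsupervised minimization problem is NP-hard. One of their motives was to determine how much data should be annotated. Their first open problem asks for a semi-supervised theory, with a notion of compatibility in the sense of Balcan and Blum (2010) that suits the log-loss.

We take up the computational form of this question: *How large must a treebank be before raw text can be exploited efficiently?* We assume that the data come from a probabilistic context-free grammar (PCFG) with a known rule set, and that two tail parameters, $L$ and $\kappa$, are finite (Section 3.1). The goal is to learn the distribution of sentences. Our results are as follows.

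1. **A fixed treebank suffices** (Theorem 2). For any constant $c>0$, a treebank of $\tilde O(\kappa N^{1+c})$ derivations permits learning to every accuracy $\epsilon$ in polynomial time. The treebank does not depend on $\epsilon$. Squared Hellinger error $O(\epsilon)$ takes $\tilde O(\epsilon^{-1-2/c})$ raw sentences.
2. **Its size is nearly optimal** (Theorem 3). If noisy parity is hard, no polynomial-time learner succeeds with $\kappa N^{1-c}$ derivations. The threshold is therefore $\kappa N^{1\pm o(1)}$.
3. **The exchange rate has the right order** (Theorem 4). With $N^a$ derivations, constant $\kappa$, and polynomial $L$, our learner uses $\epsilon^{-1-\beta}$ sentences for any $\beta>2/(a-1)$. If tensor PCA is hard, no polynomial-time learner achieves $\beta<1/(2a)$.
4. **The learner must leave the parametric family** (Theorem 5). Unless NP = RP, no polynomial-time learner that outputs probabilities for the given rules achieves the first result, whatever polynomial treebank it receives.

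The last statement applies in particular to the classical method of initializing with a treebank and then running expectation-maximization (EM) on raw text (Merialdo 1994).

Without annotation, hardness was known already for finite-state models (Abe and Warmuth 1992). Under the noisy parity assumption it holds for any hypothesis that can be evaluated efficiently (Kearns et al. 1994; Mossel and Roch 2006). Positive results have therefore restricted the model, for example through rank conditions (Hsu, Kakade, and Zhang 2009), anchor words (Clark and Fijalkow 2020), or special random grammars (Parley, Cagnetta, and Wyart 2026).

Semi-supervised guarantees have been similarly restricted. Anandkumar, Ge, and Janzamin (2014) use labels to initialize tensor methods for incoherent components. Marinho et al. (2016) use them to find anchors. Azar and Nadler (2024) exhibit a computational benefit for sparse mixtures of two Gaussians. Local analyses of EM need a contraction property near the truth (Balakrishnan, Wainwright, and Yu 2017). To our knowledge, Theorem 2 is the first polynomial-time guarantee for arbitrary rule sets in which the amount of annotation is independent of the accuracy.

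The form of our estimator is not new. Squared polynomials times a base density go back to Gallant and Nychka (1987). The convex parametrization by positive semidefinite matrices appears in Marteau-Ferey, Bach, and Rudi (2020), and is used with incomplete observations by Basteri, Ciliberto, and Rudi (2026). Closest in method is the preprint *Learning Gaussian Mixture Models using PSD Density Fitting* (2026). It approximates square-root likelihood ratios against crude reference densities by polynomials, and then maximizes a concave likelihood. Our main technical step is an approximation theorem for branching derivations (Proposition 2). It shows that degree $\log(1/\epsilon)/(c\log N)$ suffices, which makes a family of polynomials in $N$ variables have dimension polynomial in $1/\epsilon$.

Sections 2 and 3 give the setting. Section 4 constructs the convex family, and Section 5 bounds its sample complexity. Section 6 gives the algorithm and the lower bounds, and Section 7 discusses what remains open. Two longer proofs are in Appendix A.

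## 2. Semi-Supervised Estimation and the Log-Loss

The learner is given a grammar, a **treebank** $z_1,\dots,z_m$ of derivations, and **raw sentences** $x_1,\dots,x_n$. All examples are independent. It returns a distribution $q$ over strings, together with a program that computes $q(x)$. If sentences are drawn from $p$, the excess log-loss of $q$ is

$$\mathbb E_p[-\log q]-\mathbb E_p[-\log p]=\mathrm{KL}(p\|q).$$

We also use the Hellinger distance, defined by $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The following facts are standard. $H$ is a metric. $H^2$ is jointly convex, is at most 2, and does not increase under marginalization. Moreover, $\|p-q\|_1\le 2H(p,q)$ and $H^2(p,q)\le \mathrm{KL}(p\|q)$. In particular, lower bounds for $H^2$ carry over to the log-loss.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes an absolute constant that may change between statements.

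## 3. Probabilistic Grammars

Let $G$ be a context-free grammar over an alphabet $\Sigma$, with description size $|G|$. Each nonterminal $A$ has $N_A\ge1$ rules, and $N=\sum_A N_A$. Ambiguity, empty right-hand sides, and unary cycles are all allowed.

A derivation $z$ is a finite parse tree, and $|z|$ is its number of terminal and nonterminal nodes. We write $\psi_r(z)$ for the number of uses of rule $r$, and $\psi_A(z)$ for the number of occurrences of $A$. A parameter vector $\theta$ consists of a distribution $\theta_A$ over the rules of each $A$. It defines

$$P_\theta(z)=\prod_r\theta_r^{\psi_r(z)},\qquad\text{where}\quad \sum_zP_\theta(z)\le1. \tag{1}$$

The inequality holds because the sum is the probability that rewriting terminates. We call $\theta$ **consistent** if the sum is 1, and write $p_\theta$ for the distribution of the yield.

### 3.1 Distributional Assumptions

Let $\mu_A=\mathbb E_\theta[\psi_A]$, and define

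$$U(z)=\sum_{A:\,\mu_A>0}N_A\,\frac{\psi_A(z)}{\mu_A}.$$

This compares the use of each nonterminal in $z$ with its average use. Its mean is at most $N$. For $\kappa,L\ge1$, let $\mathcal P(G,\kappa,L)$ be the set of consistent $\theta$ such that

$$\mathbb E_\theta\, e^{|z|/L}\le2\qquad\text{and}\qquad \mathbb E_\theta\, e^{U(z)/(\kappa N)}\le 2. \tag{2}$$

The decay assumptions of Cohen and Smith (2012) imply the first condition for some $L$. The second then holds for some $\kappa$, so it names a parameter and excludes no further grammars.

**Proposition 1**
Let $\theta$ be consistent and satisfy the first condition of (2). The second condition holds in each of the following cases, where $A$ ranges over nonterminals with $\mu_A>0$.

(a) $\kappa N\ge L\max_A N_A/\mu_A$.

(b) Every rule has at most one nonterminal on its right side, and $\kappa N\ge2\sum_AN_A/\pi_A$, where $\pi_A$ is the probability that $A$ occurs.

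**Proof**
Part (a) follows from $U(z)\le|z|\max_AN_A/\mu_A$.

In case (b), given that $A$ occurs, $\psi_A$ is geometric on $\{1,2,\dots\}$ with mean $g_A=\mu_A/\pi_A$. Its $j$th moment is at most $j!\,g_A^j$, so $\mathbb E\exp(\psi_A/2g_A)\le2$. The variable $U/(\kappa N)$ is at most the convex combination of the variables $\psi_A/2g_A$ with weights proportional to $N_A/\pi_A$. Jensen's inequality finishes the proof. ■

For example, a finite-state model that visits each state with probability at least $\pi$ has $\kappa\le2/\pi$, regardless of its mixing time.

### 3.2 Compatibility with a Treebank

A **reference** consists of a parameter vector $\hat\theta$ with positive entries and a radius $w_A>0$ for each nonterminal. We call $\theta$ **compatible** with the reference if $H^2(\theta_A,\hat\theta_A)\le w_A$ for every $A$. The **novelty** of a derivation is

$$W(z)=\sum_Aw_A\psi_A(z).$$

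In the framework of Balcan and Blum (2010), unlabeled data shrink the hypothesis space and labeled data choose within it. Here the two roles are exchanged.

Let $c_r$ and $c_A$ be the total counts of $r$ and $A$ in the treebank, and let $T=\sum_i|z_i|$. For a confidence level $\delta$, the **treebank reference** is

$$\hat\theta_r=\frac{c_r+1}{c_A+N_A},\qquad w_A=\frac{\lambda N_A}{c_A+N_A},\qquad \lambda=\Big\lceil3\log(T+1)+\log\frac N\delta+2\Big\rceil, \tag{3}$$

where $r$ is a rule of $A$. The vector $\hat\theta$ need not be consistent.

**Lemma 1**
If the treebank is drawn from a consistent $\theta^*$, then $\theta^*$ is compatible with (3) with probability at least $1-\delta$.

**Proof**
For each $A$, draw in advance an infinite independent sequence of rules from $\theta_A^*$. Generate the treebank by consuming these sequences in order. Let $\tilde\theta_{A,t}$ be the empirical distribution of the first $t$ rules for $A$. The method of types (Cover and Thomas 2006, Theorem 11.2.1) gives

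$$\Pr\big[t\,\mathrm{KL}(\tilde\theta_{A,t}\|\theta^*_A)>a\big]\le(t+1)^{N_A}e^{-a}.$$

Take $a=a_{A,t}=(N_A+2)\log(t+1)+\log(N/\delta)$. The failure probabilities, summed over all $A$ and $t\ge1$, are less than $\delta$.

Outside the failure event, put $t=c_A\le T$. The distribution $\hat\theta_A$ mixes $\tilde\theta_{A,t}$ and the uniform distribution in the proportion $t:N_A$. By convexity,

$$H^2(\theta_A^*,\hat\theta_A)\le\frac{a_{A,t}+2N_A}{t+N_A}\le w_A.$$

This also holds when $t=0$, because $H^2\le2$. ■

## 4. Convex Approximations

The log-loss on sentences is not convex in $\theta$, even over the compatible parameters. We replace the compatible grammars by a convex set of distributions that nearly contains them.

### 4.1 Constructing the Approximations

Fix a reference, integers $\ell\ge1$ and $d\ge0$, and a rational $w>0$. Put $\bar w_A=\lceil\ell w_A/w\rceil$ and

$$\mathcal Z=\Big\{z:\ |z|\le\ell,\ \ \sum_A\bar w_A\psi_A(z)\le2\ell\Big\}.$$

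This set is finite. Since $\sum_A\psi_A(z)\le|z|$, we have

$$\{z:|z|\le\ell,\ W(z)\le w\}\ \subseteq\ \mathcal Z\ \subseteq\ \{z:W(z)\le2w\}. \tag{4}$$

We assume $\mathcal Z\neq\emptyset$. Otherwise the error bound of Theorem 1 holds for any output.

Let $v(z)$ list the monomials of degree at most $d$ in the $N$ counts $\psi_r(z)$. There are $D=\binom{N+d}{d}\le(N+1)^d$ of them. Delete monomials until the remaining ones are linearly independent as functions on $\mathcal Z$ and have the same span, and let $D'\le D$ be their number. Define

$$B_x=\sum_{z\in\mathcal Z:\ \mathrm{yield}(z)=x}P_{\hat\theta}(z)\,v(z)v(z)^\top,\qquad B=\sum_xB_x\succ0 .$$

Every matrix $M\succeq0$ with $\operatorname{tr}(MB)=1$ defines a probability distribution $Q_M$ on $\mathcal Z$ with sentence marginal $q_M$:

$$Q_M(z)=P_{\hat\theta}(z)\,v(z)^\top Mv(z),\qquad q_M(x)=\operatorname{tr}(MB_x).$$

Our concept space is the set $\mathcal Q$ of all such $q_M$. It is convex and compact.

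Let $\nu\in\mathcal Q$ correspond to $M_0=B^{-1}/D'$. For every feasible $M$, the matrix $B^{1/2}MB^{1/2}$ has trace 1, so $M\preceq B^{-1}$. Therefore

$$q\le D\nu\quad\text{for all }q\in\mathcal Q. \tag{5}$$

The support of $\nu$ is the set $\mathcal X$ of yields of $\mathcal Z$.

### 4.2 Accuracy of the Approximations

**Proposition 2**
For every consistent and compatible $\theta$, there is a feasible $M$ such that

$$H^2(P_\theta,Q_M)\le4P_\theta(z\notin\mathcal Z)+8\Big(\frac{11w}{d+1}\Big)^{d+1}.$$

The second term involves the grammar and the derivation size only through the novelty bound $w$.

**Proof**
If $d+1<8w$, the right side exceeds 2 and there is nothing to prove. Otherwise define $\rho>0$ by $\rho^2=(d+1)/(4w)\ge2$.

Let $\Delta_r=\theta_r^{1/2}-\hat\theta_r^{1/2}$. For complex $t$ and $z\in\mathcal Z$, set

$$F_t(z)=\prod_r\big(\hat\theta_r^{1/2}+t\Delta_r\big)^{\psi_r(z)}=\sum_{j\ge0}t^jf_j(z).$$

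Extend these functions by zero outside $\mathcal Z$. Then $F_1=\sqrt{P_\theta}$ on $\mathcal Z$. By the binomial theorem,

$$f_j(z)=\sqrt{P_{\hat\theta}(z)}\sum_{\alpha\in\mathbb N^N:\,|\alpha|=j}\ \prod_r\binom{\psi_r(z)}{\alpha_r}\Big(\frac{\Delta_r}{\hat\theta_r^{1/2}}\Big)^{\alpha_r}.$$

So on $\mathcal Z$, the function $f_j$ is $\sqrt{P_{\hat\theta}}$ times a real polynomial of degree at most $j$ in the counts.

We next bound $\|F_t\|$. Let $h_A^2=H^2(\theta_A,\hat\theta_A)\le w_A$. The vectors $\theta_A^{1/2}$ and $\hat\theta_A^{1/2}$ have unit length, so the sum of $\hat\theta_r^{1/2}\Delta_r$ over the rules of $A$ equals $-h_A^2/2$. Hence

$$s_A(t):=\sum_{r\text{ of }A}\big|\hat\theta_r^{1/2}+t\Delta_r\big|^2=1+(|t|^2-\operatorname{Re}t)\,h_A^2 .$$

For $|t|=\rho$, this lies between 1 and $\exp(2\rho^2w_A)$. The numbers $|\hat\theta_r^{1/2}+t\Delta_r|^2/s_A(t)$ form a parameter vector $\theta(t)$ for $G$. Thus, for $z\in\mathcal Z$,

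$$|F_t(z)|^2=P_{\theta(t)}(z)\prod_As_A(t)^{\psi_A(z)}\le P_{\theta(t)}(z)\,e^{2\rho^2W(z)}.$$

By (1) and (4), $\|F_t\|^2\le e^{4\rho^2w}=e^{d+1}$. This step does not require $\theta(t)$ to be consistent.

Averaging over the circle $|t|=\rho$ gives $\sum_j\rho^{2j}\|f_j\|^2\le e^{d+1}$. Let $f=\sum_{j\le d}f_j$. The triangle and Cauchy–Schwarz inequalities give

$$\|F_1-f\|^2\le e^{d+1}\sum_{j>d}\rho^{-2j}\le2\Big(\frac{4ew}{d+1}\Big)^{d+1}.$$

Put $\eta=\|\sqrt{P_\theta}-f\|^2=P_\theta(z\notin\mathcal Z)+\|F_1-f\|^2$. Since $4e<11$, it suffices to find $M$ with $H^2(P_\theta,Q_M)\le4\eta$. If $f=0$, then $\eta=1$ and any $M$ works. Otherwise $f^2/\|f\|^2$ equals $Q_M$ for a matrix $M$ of rank one, and

$$H(P_\theta,Q_M)\le\Big\|\sqrt{P_\theta}-\frac{f}{\|f\|}\Big\|\le\sqrt\eta+\big|\|f\|-1\big|\le2\sqrt\eta.\qquad■$$

## 5. Sample Complexity Bounds

The learner discards the raw sentences outside $\mathcal X$ and minimizes the log-loss on the rest. We call $\hat q\in\mathcal Q$ an **approximate empirical risk minimizer** if

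$$\sum_{i:\,x_i\in\mathcal X}-\log\hat q(x_i)\ \le\ 1+\min_{q\in\mathcal Q}\sum_{i:\,x_i\in\mathcal X}-\log q(x_i). \tag{6}$$

### 5.1 The Case of an Arbitrary Reference

Maximum likelihood over a convex family tolerates misspecification in Hellinger distance. This principle is known (see van de Geer 1993 for the convexity device, and Baraud and Birgé 2018 for robustness). We need the following version.

**Lemma 2**
Let $n\ge2$ sentences be drawn from any distribution $p$. With probability at least $1-\delta$, every $\hat q$ satisfying (6) has

$$H^2(p,\hat q)\le C\Big(\min_{q\in\mathcal Q}H^2(p,q)+\frac{D^2\log(nD)+\log(1/\delta)}n\Big).$$

The proof is in Appendix A.

**Theorem 1**
Fix a reference and $(\ell,w,d)$. Let $n\ge2$ sentences be drawn from any distribution $p$. With probability at least $1-\delta$, for every $\hat q$ satisfying (6) and every consistent, compatible $\theta$,

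$$H^2(p,\hat q)\le C\Big[H^2(p,p_\theta)+P_\theta\big(|z|>\ell\text{ or }W(z)>w\big)+\Big(\frac{11w}{d+1}\Big)^{d+1}+\frac{D^2\log(nD)+\log(1/\delta)}n\Big].$$

**Proof**
For the matrix $M$ of Proposition 2, we have $H(p,q_M)\le H(p,p_\theta)+H(P_\theta,Q_M)$. Apply (4) and Lemma 2. ■

Theorem 1 makes no tail assumption, and the reference may come from any source that is independent of the raw sentences.

### 5.2 The Semi-Supervised Case

We can now state the main result. The parameter $R$ is, up to logarithms, the factor by which the treebank exceeds $\kappa N$.

**Theorem 2**
Let $G$ be any context-free grammar, and let the data be drawn from $\theta^*\in\mathcal P(G,\kappa,L)$. Let $R\ge2$ and $0<\delta<1/2$, and put

$$m=\Big\lceil C\,R\,\kappa N\log^2\frac{R\kappa NL}{\delta}\Big\rceil,\qquad b=\frac{\log(N+1)}{\log R}.$$

With probability at least $1-\delta$, a treebank of $m$ derivations has the following property. For every $0<\epsilon<1/2$, given

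$$n=\Big\lceil(1+b)\,\epsilon^{-1-2b}\log\frac1{\epsilon\delta}\Big\rceil$$

raw sentences, Algorithm 1 returns with probability at least $1-\delta$ a distribution $\tilde q$ such that

$$H^2(p_{\theta^*},\tilde q)\le C\epsilon,\qquad \mathrm{KL}(p_{\theta^*}\|\tilde q)\le C\epsilon\, L\log(2|\Sigma|)\log(1/\epsilon).$$

The running time is bounded by a fixed polynomial in $|G|$, $m$, $L$, $1/\delta$, and $n$.

Taking $R=\max\{2,(N+1)^c\}$ gives $b\le1/c$, and hence the first result of the introduction. Taking $R=2$ gives quasi-polynomial time with $\tilde O(\kappa N)$ derivations.

**Proof**
*The treebank.* Use the reference (3) at confidence level $\delta/3$. Each of the following events fails with probability at most $\delta/3$:

1. $\theta^*$ is compatible.
2. $T\le3mL/\delta$.
3. $c_A\ge m\mu_A/2$ for every $A$.

The first is Lemma 1. The second follows from Markov's inequality and $\mathbb E|z|\le L$.

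For the third, fix $A$ with $\mu_A>0$ and let $X=\psi_A/\mu_A$. Then $\mathbb EX=1$ and $X\le U$, so $\Pr[X>s]\le2e^{-s/\kappa N}$. With $\tau=\kappa N\log(8\kappa N)$, integrating the tail gives $\mathbb E\min(X,\tau)\ge3/4$. The multiplicative Chernoff bound for $\min(X,\tau)$ yields

$$\Pr[c_A<m\mu_A/2]\le e^{-m/(24\tau)}\le\delta/(3N)$$

when $C$ is large. A union bound over $A$ gives the claim.

Assume that all three events hold. None of them involves $\epsilon$. Write $J=\log(R\kappa NL/\delta)$. The second event gives $\lambda=O(J+\log C)$, and $\log R\le J$. So for large $C$, every $z$ in the support of $P_{\theta^*}$ satisfies

$$W(z)\le\frac{2\lambda}{m}\,U(z)\le\frac1{22R\log R}\cdot\frac{U(z)}{\kappa N}. \tag{7}$$

*The Hellinger bound.* Choose

$$\ell=\Big\lceil L\log\frac1\epsilon\Big\rceil,\qquad d=\Big\lfloor\frac{\log(1/\epsilon)}{\log R}\Big\rfloor,\qquad \frac{\log(1/\epsilon)}{22R\log R}\le w\le\frac{\log(1/\epsilon)}{11R\log R}. \tag{8}$$

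By (2), (7), and Markov's inequality, each of the events $|z|>\ell$ and $W(z)>w$ has probability at most $2\epsilon$. Next, $11w/(d+1)\le1/R$, so the third term in Theorem 1 is at most $R^{-(d+1)}\le\epsilon$. Finally, $D\le(N+1)^d\le\epsilon^{-b}$, so the fourth term is $O(\epsilon)$. Writing $p=p_{\theta^*}$, we obtain $H^2(p,\hat q)=O(\epsilon)$.

The algorithm returns

$$\tilde q=(1-\epsilon)\hat q+\epsilon q_0,\qquad q_0(x)=\tfrac12(2|\Sigma|)^{-|x|}.$$

By convexity, $H^2(p,\tilde q)=O(\epsilon)$ as well.

*The log-loss.* For $y\ge0$, we have the elementary inequality

$$y\log y-y+1\le\big(2+\max\{0,\log y\}\big)(\sqrt y-1)^2.$$

To check it, put $y=s^2$. The right side minus the left vanishes at $s=1$, together with its derivative. For $s\le1$ its derivative is $4(s-1-s\log s)\le0$. For $s\ge1$ its second derivative is $6-4/s-2/s^2\ge0$.

Apply the inequality to $y=p(x)/\tilde q(x)$, multiply by $\tilde q(x)$, and sum over $x$. We have $\log y\le\log(2/\epsilon)+|x|\log(2|\Sigma|)$. Where $y>1$, we also have $(\sqrt p-\sqrt{\tilde q})^2\le p$. Hence

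$$\mathrm{KL}(p\|\tilde q)\le\Big(2+\log\frac2\epsilon+\ell\log(2|\Sigma|)\Big)H^2(p,\tilde q)+\log(2|\Sigma|)\,\mathbb E_p\max\{0,|x|-\ell\}.$$

The last expectation is at most $2Le^{-\ell/L}\le2L\epsilon$, which proves the bound.

The running time follows from Proposition 3 below, since $D\le n$ and $T\le3mL/\delta$. ■

## 6. Algorithms and Hardness

### 6.1 Minimizing the Empirical Risk

> **Algorithm 1: Semi-Supervised Estimation with Convex Approximations.**
>
> **Input:** grammar $G$, treebank, raw sentences, and $L,R,\epsilon,\delta$.
>
> 1. Compute the reference (3) at confidence level $\delta/3$, and choose $\ell,d,w$ by (8).
> 2. Discard sentences longer than $\ell$. Compute $B$ and the matrices $B_{x_i}$, and discard sentences with $B_{x_i}=0$.
> 3. Minimize $-\sum_i\log\operatorname{tr}(MB_{x_i})$ to within 1, subject to $M\succeq0$ and $\operatorname{tr}(MB)=1$.
>
> **Output:** $\tilde q=(1-\epsilon)q_M+\epsilon q_0$.

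**Proposition 3**
A rational matrix $M$ for which $q_M$ satisfies (6) can be found in time polynomial in $|G|$, $\ell$, $D$, $n$, and the bit length of the reference and of $w$. The value $q_M(x)$ can be computed exactly in polynomial time.

**Proof**
We obtain the moments by running the inside algorithm over a ring of truncated power series. This is a higher-order version of the expectation semirings of Li and Eisner (2009).

Take variables $s$ and $t$, and one variable $y_r$ for each rule. Discard every monomial whose degree exceeds $\ell$ in $s$, $2\ell$ in $t$, or $2d$ in the $y_r$ together. The resulting ring has dimension at most $D^2(\ell+1)(2\ell+1)$ over $\mathbb Q$. Give a rule $r$ of $A$ with $e$ terminals on its right side the weight

$$\hat\theta_r\,\exp(y_r)\,s^{1+e}\,t^{\bar w_A}.$$

A derivation then has weight

$$P_{\hat\theta}(z)\,\exp\Big(\sum_r\psi_r(z)y_r\Big)\,s^{|z|}\,t^{\sum_A\bar w_A\psi_A(z)},$$

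which vanishes exactly when $z\notin\mathcal Z$.

For a string $x$, write the inside equations, with one unknown for each nonterminal and each possibly empty span. Evaluate long right-hand sides from left to right, by dynamic programming over split points. Starting from zero, $\ell$ rounds of substitution sum all derivations of height at most $\ell$. These include every derivation of $x$ in $\mathcal Z$, even if $G$ has cycles.

In the result, take the coefficient of $y^\alpha$, sum over the powers of $s$ and $t$, and multiply by $\alpha!$. This gives the sum of $P_{\hat\theta}(z)\psi(z)^\alpha$ over the derivations of $x$ in $\mathcal Z$, and hence every entry of $B_x$. The same equations without spans give $B$. Gaussian elimination on $B$ identifies the monomials to delete. All numbers have polynomial bit length, because each surviving term contains at most $\ell$ rule probabilities.

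For the optimization, put $\gamma=1/(4n)$ and replace $M$ by $(1-\gamma)M+\gamma M_0$ in the objective. This raises the minimum by at most $-n\log(1-\gamma)\le1/2$. The modified objective is convex, and its gradient is bounded by a number of polynomial bit length. Within the hyperplane $\operatorname{tr}(MB)=1$, the feasible set lies between two balls about $M_0$ whose radii have polynomial bit length. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) therefore finds a rational point within $1/2$ of the optimum in polynomial time. A slight contraction toward $M_0$ makes the point exactly feasible. We return its mixture with $M_0$. ■

### 6.2 Hardness of Learning with Less

An **efficient learner with budget $m$** is a randomized algorithm with the following behavior. It receives $G,\kappa,L,\epsilon$, a treebank of size $m$, and as many raw sentences as it requests. It runs in time polynomial in $|G|,\kappa,L,1/\epsilon$, and outputs a distribution $q$ that can be evaluated in polynomial time. For every $\theta^*\in\mathcal P(G,\kappa,L)$, it achieves $H^2(p_{\theta^*},q)\le\epsilon$ with probability at least $2/3$.

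We use two standard average-case problems. We call such a problem **hard** if no randomized polynomial-time algorithm distinguishes its two cases with constant advantage for all large sizes.

**Problem 1 (Noisy Parity)**
The input is polynomially many independent pairs $(\mathbf a,\beta)$, with $\mathbf a$ uniform in $\mathbb F_2^s$. Either every $\beta$ is an independent uniform bit, or $\beta=\langle\mathbf a,\mathbf u\rangle+\xi$ for one uniform secret $\mathbf u$ and independent bits $\xi$ of mean $1/10$.

**Problem 2 (Tensor PCA of order $k\ge4$)**
The input is an array of independent normal variables $Y_{\mathbf v}$ of variance 1, indexed by $\mathbf v\in[V]^k$. Either all means are zero, or the mean of $Y_{\mathbf v}$ is $V^{-(k+1)/4}\sigma_{v_1}\cdots\sigma_{v_k}$ for one uniform $\sigma\in\{\pm1\}^V$.

Problem 2 comes from Richard and Montanari (2014). Known polynomial-time algorithms need means of order about $V^{-k/4}$ (Hopkins, Shi, and Steurer 2015). Kunisky, Wein, and Bandeira (2019) give evidence of hardness below that level.

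Both reductions use one right-linear grammar $G_{k,V}$, modeled on the parity automaton of Kearns et al. (1994). For $1\le j\le k$, $v\in[V]$, and $e,e',y\in\mathbb F_2$, its rules are

$$S\to\#\ \mid\ e\,A_{1,e},\qquad A_{j,e}\to(v,y)\,A_{j+1,e'},\qquad A_{k+1,e}\to0\mid1 .$$

Each pair $(v,y)$ is a single terminal, and $N=8kV+7$. We call a sentence or derivation **long** if it does not use $\#$.

We always give each rule $S\to e\,A_{1,e}$ probability $\alpha/2$. The probabilities of the middle rules will depend on $e$ and $e'$ only through $e+e'$. Each $A_{j,e}$ then occurs with probability $\alpha/2$. Thus $U\le N/\alpha$ and $|z|\le2k+4$, and the parameters lie in $\mathcal P(G_{k,V},2/\alpha,4k+8)$.

#### 6.2.1 Fewer Derivations

**Theorem 3**
Suppose Problem 1 is hard, and fix $0<c<1$ and $a\ge0$. There is no efficient learner with budget $m\le\kappa N^{1-c}$. This holds even for right-linear grammars with $\kappa=2\lceil N^a\rceil$ and $\epsilon=1/(500\kappa)$.

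For $a=0$, the accuracy is a constant and every nonterminal occurs with probability at least $1/2$. So seeing every category many times is not enough.

**Proof**
Let $k=5s$, $V=s^{\lceil2/c\rceil}$, and $\alpha=2/\kappa$. Given bits $\sigma_{j,v}$, assign the rule $A_{j,e}\to(v,y)A_{j+1,e'}$ probability $1/(2V)$ if $e+e'=y\sigma_{j,v}$, and 0 otherwise. Assign $A_{k+1,e}\to e$ probability $9/10$. A long sentence consists of a uniform bit $e_1$, uniform pairs $(v_j,y_j)$, and a last symbol equal to $e_1+\sum_jy_j\sigma_{j,v_j}$ plus noise. We turn a learner into a distinguisher for Problem 1.

*Simulating the treebank.* For each of the $m$ derivations, decide whether it is long, and if so draw $v_1,\dots,v_k$. These choices do not depend on $\sigma$. Call a pair $(j,v)$ *seen* if some derivation has $v_j=v$. The expected number of long derivations is at most $2N^{1-c}=O(V/s)$. So with probability $1-o(1)$, at most $V/2$ pairs are seen for each $j$.

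Choose uniform bits $r_{j,v}$. Set $\mathbf a_{j,v}=0$ for seen pairs, and choose $\mathbf a_{j,v}$ uniformly in $\mathbb F_2^s$ for the others. In the parity case of Problem 1, define

$$\sigma_{j,v}=r_{j,v}+\langle\mathbf a_{j,v},\mathbf u\rangle .$$

Because of the bits $r_{j,v}$, the array $\sigma$ is uniform and independent of the choices that determined the seen pairs. On the seen pairs it equals $r$, which we know. We can therefore complete the derivations to a treebank with exactly the right distribution given $\sigma$.

*Simulating raw sentences.* Output $\#$ with probability $1-\alpha$. Otherwise draw $e_1$ and $v_1,\dots,v_k$, and reject if the vectors $\mathbf a_{j,v_j}$ do not span $\mathbb F_2^s$. A fixed nonzero vector is orthogonal to each of them with probability at most $3/4$, independently over $j$. So rejection has probability at most $2^s(3/4)^{5s}\le2^{-s}$ for each sentence.

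If the vectors span, take the next input pair $(\mathbf a,\beta)$. Choose $y$ uniformly among the solutions of $\sum_jy_j\mathbf a_{j,v_j}=\mathbf a$, and let the last symbol be

$$e_1+\beta+\sum_jy_jr_{j,v_j}.$$

Then $y$ is uniform. In the parity case the last symbol equals $e_1+\sum_jy_j\sigma_{j,v_j}+\xi$, as required. The whole simulation is thus correct up to total variation $o(1)$.

*The test.* Run the learner to obtain $q$, and simulate $s$ more long sentences. Predict the last symbol of each by choosing the completion to which $q$ gives more probability. Accept if at least $5/8$ of the predictions are correct.

In the uniform case the last symbols are independent fair bits, so we accept with probability $o(1)$.

In the parity case, let $p$ be the true sentence distribution and suppose $H^2=H^2(p,q)\le\epsilon=\alpha/1000$. By Cauchy–Schwarz,

$$\sum_{x\text{ long}}|p(x)-q(x)|\le H(2\sqrt\alpha+H)\le\alpha/10.$$

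A prefix on which the prediction differs from the noiseless symbol contributes at least $4/5$ of its probability to this sum. Such prefixes therefore have conditional probability at most $1/8$. Each prediction is correct with probability at least $1-1/8-1/10>3/4$. We accept with probability at least $2/3-o(1)$, contradicting hardness. ■

#### 6.2.2 Fewer Raw Sentences

Let $m=N^a$ with $a>1$, let $\kappa$ be constant, and let $L$ be polynomial in $N$. For large $N$, Theorem 2 reaches squared Hellinger error $\epsilon$ with $O(\epsilon^{-1-\beta})$ sentences for any $\beta>2/(a-1)$. The next result shows that the best exponent $\beta$ is $\Theta(1/a)$ for $a\ge2$, assuming that tensor PCA is hard.

**Theorem 4**
Suppose Problem 2 is hard for every $k\ge4$. Fix $a>1$ and $0\le\beta<1/(2a)$. No efficient learner with budget $m\le N^a$ uses only $(NL)^{O(1)}\epsilon^{-1-\beta}$ raw sentences. This holds even for right-linear grammars with $\kappa=2$ and bounded sentence length.

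The proof is in Appendix A.

#### 6.2.3 Learners That Return Rule Probabilities

Cohen and Smith (2012) proved hardness of likelihood maximization for a worst-case string. The next result holds for data drawn from the grammar itself and accompanied by a treebank.

**Theorem 5**
Unless NP = RP, there is no efficient learner whose budget is polynomial in $|G|,\kappa,L$ and whose output is $p_\theta$ for an explicit rational parameter vector $\theta$ of $G$. This holds even when all sentences have length four.

**Proof**
We reduce from positive one-in-three satisfiability, which is NP-complete (Garey and Johnson 1979). The input has $J$ clauses, each consisting of three distinct variables, and every variable occurs in some clause. A solution makes exactly one variable true in each clause.

For each variable $i$, create the rules $X_i\to{+1}\mid{-1}$. For the $j$th clause $\{a,b,c\}$, create

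$$S\to\#_j\,X_aX_bX_c\ \mid\ \#_j\,X_bX_cX_a\ \mid\ \#_j\,X_cX_aX_b .$$

Let $m\ge1$ bound the budget at $\kappa=6$ and $L=16$, and put $\eta=1/(20m)$.

Given a solution, define $\theta^*$ as follows. The rules of $S$ are uniform. The symbol produced by $X_i$ has mean $\eta$ if $i$ is true, and mean $-\eta$ otherwise. Then $U\le9J\le3N$ and $|z|=8$, so $\theta^*\in\mathcal P(G,6,16)$.

The sentence distribution $p$ does not depend on the solution. It chooses $j$ uniformly, gives one uniformly chosen position mean $\eta$, and gives the other two mean $-\eta$. We can therefore sample raw sentences exactly.

For the treebank, we use $\eta=0$. The KL divergence from the true treebank distribution to this one is at most $3m\eta^2$. By Pinsker's inequality, the substitution costs less than $1/10$ in success probability.

Run the learner with $\epsilon$ chosen so that $32J\sqrt\epsilon=(\eta/4)^3$. Suppose it succeeds and returns $\theta$. Let $u_i$ be the mean of the symbol produced by $X_i$ under $\theta$. Given the marker $\#_j$, the laws of the three signs $\xi_1,\xi_2,\xi_3$ under $p$ and $p_\theta$ are within $4J\sqrt\epsilon$ in $\ell_1$ distance.

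For $|t|\le1$, the product $\prod_i(t-\xi_i)$ is bounded by 8 in absolute value. Its conditional expectation does not depend on the weights of the three rotations. Comparing the two laws gives

$$\big|(t-u_a)(t-u_b)(t-u_c)-(t-\eta)(t+\eta)^2\big|\le(\eta/4)^3 .$$

Setting $t=u_a$ shows that $u_a$ is within $\eta/4$ of $\eta$ or of $-\eta$. The same holds for $u_b$ and $u_c$. Comparing the expectations of $\xi_1+\xi_2+\xi_3$ gives $|u_a+u_b+u_c+\eta|<\eta/4$. Hence exactly one of $u_a,u_b,u_c$ is positive.

The signs of the $u_i$ thus form a solution, which we can verify. On satisfiable inputs this happens with probability more than $1/2$, so NP = RP. ■

## 7. Discussion

Our guarantee concerns the distribution of sentences, which is what the unsupervised log-loss measures. Although $Q_M$ is a distribution over derivations, we do not claim that it converges to $P_{\theta^*}$. For an unidentifiable grammar, no method can achieve that with a fixed treebank.

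We also do not claim that Algorithm 1 is practical. It solves a convex program over matrices of order up to $\epsilon^{-1/c}$, and the degree of its running time grows as $c$ decreases.

### 7.1 Open Problems

*The critical window.* With $\kappa N$ times a polylogarithmic number of derivations, our algorithm takes quasi-polynomial time. We do not know whether polynomial time is possible there.

*The exact exchange rate.* Theorems 2 and 4 leave the exponent $\beta$ between $1/(2a)$ and $2/(a-1)$.

*Heavy tails.* Theorem 1 applies to critical grammars, whose derivation size has a power-law tail. It does not give them a polynomial-time guarantee with a fixed treebank, and we do not know whether one exists.

### 7.2 Conclusion

For PCFGs with exponential tails, a treebank slightly larger than $\kappa N$ confines the grammar to a region where a convex program can reach any accuracy from raw text in polynomial time. Under the noisy parity assumption, a treebank that is smaller by a power of $N$ does not suffice. Unless NP = RP, this benefit is available only to learners that may output something other than rule probabilities for the given grammar.

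## Appendix A. Proofs

**Proof of Lemma 2**
Let $q^*$ minimize $H(p,\cdot)$ over $\mathcal Q$. Put $q^\circ=(1-1/n)q^*+\nu/n\in\mathcal Q$ and $h=H(p,q^\circ)$. By convexity, $h^2\le H^2(p,q^*)+2/n$. For $q\in\mathcal Q$, define

$$g_q=\frac{q^\circ-q}{q^\circ+q}\ \text{ on }\mathcal X,\qquad g_q=0\ \text{ elsewhere},\qquad \Gamma_q=\sum_{x\in\mathcal X}\frac{(q^\circ(x)-q(x))^2}{q^\circ(x)+q(x)} .$$

Then $|g_q|\le1$ and $\Gamma_q\ge H^2(q^\circ,q)$. We have $\mathbb E_{q^\circ}g_q^2\le\Gamma_q$. Since $q$ and $q^\circ$ both sum to 1, we also have $\mathbb E_{q^\circ}g_q=\Gamma_q/2$.

*Moments under $p$.* The triangle inequality gives $\|\sqrt p\,g_q\|\le\sqrt{\Gamma_q}+h$. Factoring $p-q^\circ$ as a difference of squares and applying Cauchy–Schwarz gives

$$|\mathbb E_pg_q-\mathbb E_{q^\circ}g_q|\le h\big(2\sqrt{\Gamma_q}+h\big)\le\Gamma_q/4+5h^2 .$$

Hence

$$\mathbb E_pg_q\ge\Gamma_q/4-5h^2,\qquad \mathbb E_pg_q^2\le2\Gamma_q+2h^2. \tag{A.1}$$

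*Uniform deviation.* By (5), the functions $q/\nu$ on $\mathcal X$ lie in a sup-norm ball of radius $D$, in a linear space of dimension at most $D^2$. They therefore have an $n^{-2}$-net, drawn from $\mathcal Q$, with at most $(1+2Dn^2)^{D^2}$ elements. Because $q^\circ/\nu\ge1/n$, replacing $q$ by its nearest net point changes $g_q$ by at most $2/n$ pointwise. It changes $\Gamma_q=2\mathbb E_{q^\circ}g_q$ by at most $4/n$.

Let $u=\big(D^2\log(1+2Dn^2)+\log(1/\delta)\big)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every net point satisfies

$$\frac1n\sum_ig_q(x_i)\ge\mathbb E_pg_q-\sqrt{2u\,\mathbb E_pg_q^2}-2u.$$

By (A.1), the square root is at most $(\Gamma_q+h^2)/8+8u$. Consequently, for every $q\in\mathcal Q$,

$$\frac1n\sum_ig_q(x_i)\ge\frac{\Gamma_q}8-6h^2-10u-\frac3n. \tag{A.2}$$

*Use of convexity.* The midpoint $(\hat q+q^\circ)/2$ belongs to $\mathcal Q$. By (6) and the inequality $\log y\ge1-1/y$,

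$$1\ge\sum_{i:\,x_i\in\mathcal X}\log\frac{\hat q(x_i)+q^\circ(x_i)}{2\hat q(x_i)}\ge\sum_ig_{\hat q}(x_i).$$

Together with (A.2), this gives $\Gamma_{\hat q}\le48h^2+80u+32/n$. Finally, $H^2(p,\hat q)\le2h^2+2\Gamma_{\hat q}$. ■

**Proof of Theorem 4**
Suppose a learner uses at most $(NL)^{C_0}\epsilon^{-1-\beta}$ sentences. Since $a\beta<1/2$, we can fix $k\ge4$ with $C_0+a\beta k<k/2-1$. All asymptotics below are in $V$.

*The instances.* Use $G_{k,V}$ with $\alpha=1$, and let $\eta=1/\lceil10\sqrt{kN^a}\rceil$. Give $A_{k+1,e}\to e$ probability 1. For $\sigma\in\{\pm1\}^V$, give $A_{j,e}\to(v,y)A_{j+1,e'}$ the probability

$$\frac{1+\eta\,(-1)^{e+e'+y}\sigma_v}{4V}.$$

For a sentence $x=e_1(v_1,y_1)\cdots(v_k,y_k)e_{k+1}$, write $\mathbf v=(v_1,\dots,v_k)$, $\sigma_{\mathbf v}=\prod_j\sigma_{v_j}$, and $\chi(x)=(-1)^{e_1+e_{k+1}+\sum_jy_j}$. Expand the product of the rule probabilities and sum over the hidden states. Only the constant term and the term of degree $k$ in $\eta$ survive, so

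$$p(x)=\frac{1+\zeta\,\sigma_{\mathbf v}\,\chi(x)}{4(2V)^k},\qquad \zeta=\eta^k=\Theta(V^{-ak/2}).$$

Set $\epsilon=\zeta^2/64$. By the choice of $k$, for large $V$ the learner uses at most $n=\lfloor V^{k/2-1}/\zeta^2\rfloor$ sentences.

*Simulating the treebank.* Use $\eta=0$. The KL divergence from the true treebank distribution to this one is at most $mk\eta^2\le1/100$. The total variation distance is therefore less than $1/10$.

*Simulating raw sentences.* Replace each input $Y_{\mathbf v}$ by its sign. In the planted case, the signs are independent given $\sigma$ and have means $\omega\sigma_{\mathbf v}$, for a known $\omega=\Theta(V^{-(k+1)/4})$.

Draw $n$ independent uniform tuples, and let $t_{\mathbf v}$ be the number equal to $\mathbf v$. Since $n/V^k=\Omega(V)$, with probability $1-o(1)$ every $t_{\mathbf v}$ is at most $2n/V^k$. For each $\mathbf v$, we must turn the single sign $Y_{\mathbf v}$ into $t=t_{\mathbf v}$ independent signs of mean $\zeta\sigma_{\mathbf v}$. The following step is in the spirit of the rejection kernels of Brennan, Bresler, and Huleihel (2018).

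Let $P_\pm$ be the law of $t$ independent signs of mean $\pm\zeta$, and let $\bar P=(P_++P_-)/2$. Then $P_\pm=(1\pm\phi)\bar P$, where

$$\phi(\chi)=\tanh\Big(\operatorname{artanh}(\zeta)\sum_i\chi_i\Big).$$

Draw $\chi$ from $\bar P$, and reject the input if $|\phi(\chi)|>\omega$. Otherwise output $\chi$ with probability $(1+Y_{\mathbf v}\phi(\chi)/\omega)/2$, and output $-\chi$ with the remaining probability. The function $\bar P$ is even and $\phi$ is odd. Averaging over $Y_{\mathbf v}$, each $\chi$ with $|\phi(\chi)|\le\omega$ is output with probability $\bar P(\chi)(1+\sigma_{\mathbf v}\phi(\chi))$, which is the required value.

By Hoeffding's inequality, $|\sum_i\chi_i|\le\zeta t+\sqrt t\log V$ except with probability $o(V^{-k})$. Since $\zeta^2t\le2V^{-k/2-1}$, we then have

$$|\phi(\chi)|\le2\zeta^2t+2\zeta\sqrt t\log V=O(V^{-k/4-1/2}\log V)\le\omega.$$

So the total probability of rejection is $o(1)$. Complete each tuple and sign to a sentence, uniformly among the sentences with those values of $\mathbf v$ and $\chi(x)$. In the planted case, the learner now returns $q$ with $H^2(p,q)\le\epsilon$ with probability more than $1/2$.

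*The test.* For each $\mathbf v$, let $\hat\sigma_{\mathbf v}$ be the sign of $\sum q(x)\chi(x)$, summed over the sentences with tuple $\mathbf v$, with ties broken arbitrarily. For $p$, this sum equals $\zeta\sigma_{\mathbf v}/V^k$. When the learner succeeds, the fraction of wrong signs is therefore at most $\|p-q\|_1/\zeta\le1/4$.

Each choice of $(v_2,\dots,v_k)$ gives a candidate vector $\tau=(\hat\sigma_{(v,v_2,\dots,v_k)})_{v\in[V]}$. By averaging, some candidate satisfies $|\langle\tau,\sigma\rangle|\ge V/2$. Accept if some candidate has

$$|\langle Y,\tau^{\otimes k}\rangle|>2V^{(k+1)/2}.$$

Apply Hoeffding's inequality and a union bound over all $\tau\in\{\pm1\}^V$. With probability at least $1-2^{V+1}e^{-2V}$, every one of these inner products is within $2V^{(k+1)/2}$ of its mean.

In the null case the means are zero, so we accept with probability $o(1)$. In the planted case, a good candidate has a mean of absolute value at least $\omega(V/2)^k=\Theta(V^{(3k-1)/4})$. Since $k>3$, this exceeds $4V^{(k+1)/2}$ for large $V$. We accept with probability at least $1/2-o(1)$, contradicting hardness. ■
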